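# Ensemble Clustering by Mutual Information: A Polynomial-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Strehl and Ghosh formulated ensemble clustering in 2002 as the search for a partition with the largest average normalized mutual information (NMI) with the base clusterings. This objective has since been optimized by heuristics. We determine its approximability when the number of output clusters is chosen by the objective. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds a partition within $\varepsilon$ of the optimum, with no assumption on the ensemble or on the numbers and sizes of the clusters. Accuracy $n^{-3}$ on $n$ points is NP-hard, so there is no fully polynomial scheme unless P = NP. The algorithm also generalizes: $O_\varepsilon(\log^2 n)$ independent base clusterings, with entropy bounded below by a constant, suffice to come within $\varepsilon$ of the best expected NMI. Parallel results hold for the variation of information. The upper bounds follow from a $(1+\varepsilon)$-approximation for an entropy-penalized clustering problem, which matches the cost of the optimal clusters without having to find them.

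## 1. Introduction

Ensemble clustering combines several partitions of a dataset into one. Strehl and Ghosh (2002) measured the quality of the result by its average NMI with the inputs and proposed three graph-partitioning heuristics. Later methods use co-association matrices (Fred and Jain, 2005) or mixture models (Topchy et al., 2005). In Bayesian clustering, posterior samples are commonly summarized by minimizing a related objective, the average variation of information (VI). This is done by greedy search (Meilă, 2007; Wade and Ghahramani, 2018; Dahl et al., 2022).

Existing guarantees concern other objectives. Zhang et al. (2025) treat the base clusterings as random and bound the generalization error and excess risk of a spectral relaxation. Their bounds apply to an embedding, which must still be rounded to a partition. For the number of pairwise disagreements, Azgor et al. (2026) improved the $4/3$ ratio of Ailon et al. (2008) to $1.21+\varepsilon$, and that problem is APX-hard (Bonizzoni et al., 2008). To our knowledge, it has remained unknown whether a near-optimal partition for the NMI objective can be computed efficiently.

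We show that it can, both for a given ensemble and in the random model. The main difficulty is that an optimal partition may consist of many small clusters, and locating one of them resembles finding a hidden dense subgraph. We prove that such clusters can be replaced by efficiently constructible ones, some coarser and some finer, at almost the same average cost. Our contributions are:

- A deterministic polynomial-time approximation scheme for the NMI objective, and an additive scheme for the VI objective.
- Excess risk bounds for the partition that the algorithm returns, with no eigengap condition and no dependence on the number of clusters.
- NP-hardness of inverse-polynomial accuracy for both objectives.

## 2. Preliminaries

### 2.1 Notations and General Assumptions

Let $\mathcal X$ be a fixed set of $n\ge2$ points, and let $u$ be the uniform distribution on it. Logarithms are natural. For a partition $\sigma$, the cluster containing $x$ is $\sigma(x)\subseteq\mathcal X$. For a vector $q$ on $\mathcal X$, write $q(A)=\sum_{x\in A}q(x)$.

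The entropies $H(\pi)$, $H(\sigma\mid\pi)$ and the mutual information $I(\pi;\sigma)$ refer to the clusters of a uniformly random point. For a set $C$, the quantity $H(\sigma\mid C)$ is the entropy of $\sigma(x)$ for $x$ uniform on $C$. The *trivial* partition has one cluster. Every other partition has entropy at least $1/n$, because $\log(1/\rho)\ge1-\rho$.

A base clustering $\sigma$ has an arbitrary distribution $\mathcal D$. We consider two input models.

- In the *explicit model*, $\mathcal D$ is a list of $m$ partitions with rational weights.
- In the *sampling model*, $\mathcal D$ is unknown and we receive $m$ independent draws.

### 2.2 Consensus Objectives

Define

$$\mathrm{NMI}(\pi,\sigma)=\frac{I(\pi;\sigma)}{\sqrt{H(\pi)H(\sigma)}},\qquad \mathrm{VI}(\pi,\sigma)=H(\pi\mid\sigma)+H(\sigma\mid\pi),$$

with $\mathrm{NMI}=0$ if either partition is trivial. The objectives are

$$\mathrm{ANMI}(\pi)=\mathbb E_{\sigma\sim\mathcal D}\,\mathrm{NMI}(\pi,\sigma),\qquad \mathrm{AVI}(\pi)=\mathbb E_{\sigma\sim\mathcal D}\,\mathrm{VI}(\pi,\sigma).$$

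Maxima and minima range over all partitions of $\mathcal X$.

## 3. Approximation and Generalization Performance

**Key problems.** We study three questions.

- Optimization error: how close to the optimum can a polynomial-time algorithm come?
- Excess risk: how many base clusterings does it need to compete with the best partition for $\mathcal D$?
- Hardness: what accuracy is out of reach?

**Theorem 3.1.** *For every fixed $\varepsilon>0$, deterministic polynomial-time algorithms in the explicit model return partitions $\hat\pi$ and $\tilde\pi$ with*

$$\mathrm{ANMI}(\hat\pi)\ge\max_\pi\mathrm{ANMI}(\pi)-\varepsilon,\qquad \mathrm{AVI}(\tilde\pi)\le\min_\pi\mathrm{AVI}(\pi)+\varepsilon\,\mathbb E H(\sigma).$$

*Proof.* See Appendix A.2.

**Remark.** The exponent of the running time depends only on $\varepsilon$. The ensemble size and the numbers of input and output clusters may all grow with $n$. For VI, returning the best base clustering gives a 2-approximation. Theorem 3.1 gives a ratio arbitrarily close to 1 whenever the optimum is at least a constant fraction of $\mathbb EH(\sigma)$.

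**Theorem 3.2.** *For every fixed $\varepsilon>0$, there are a constant $C_\varepsilon$ and polynomial-time algorithms in the sampling model with the following guarantees. For every $\mathcal D$,*

$$\mathbb E\,\mathrm{AVI}(\tilde\pi)\le\min_\pi\mathrm{AVI}(\pi)+\varepsilon\,\mathbb EH(\sigma)+C_\varepsilon\frac{\log^2(nm)}{m}.$$

*If $H(\sigma)\ge h>0$ almost surely, then*

$$\mathbb E\,\mathrm{ANMI}(\hat\pi)\ge\max_\pi\mathrm{ANMI}(\pi)-\varepsilon-C_\varepsilon\frac{\log^2(nm)}{mh}.$$

*Proof.* See Appendix A.2.

**Remark.** These bounds include the statistical, optimization and rounding errors. The entropy condition holds with $h=0.01$ if no base cluster contains more than 99% of the points. Then $O_\varepsilon(\log^2n)$ base clusterings suffice, even if each has polynomially many clusters.

**Theorem 3.3.** *For equally weighted ensembles with $m\le3n$, it is NP-hard to approximate either $\max_\pi\mathrm{ANMI}(\pi)$ or $\min_\pi\mathrm{AVI}(\pi)$ within additive error $n^{-3}$.*

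*Proof.* See Appendix B.4.

**Remark.** Unless P = NP, the running time in Theorem 3.1 therefore cannot also be polynomial in $1/\varepsilon$.

## 4. Key Factors in the Consensus Objective

Both objectives balance the entropy of the consensus against the uncertainty it leaves about the base clusterings. For $\beta\ge1$, set

$$J_\beta(\pi)=H(\pi)+\beta\,\mathbb E_\sigma H(\sigma\mid\pi).$$

This is the deterministic information bottleneck objective (Strouse and Schwab, 2017) for an ensemble. It splits over clusters:

$$J_\beta(\pi)=\sum_{C\in\pi}u(C)\,c(C),\qquad c(C)=\underbrace{\log\frac1{u(C)}}_{\text{Rate}}+\beta\,\underbrace{\mathbb E_\sigma H(\sigma\mid C)}_{\text{Distortion}}.$$

**Theorem 4.1.** *Fix a rational $\beta\ge1$ and $\varepsilon>0$, and let $J^*=\min_\pi J_\beta(\pi)$. In the explicit model, a deterministic polynomial-time algorithm finds $\hat\pi$ with $J_\beta(\hat\pi)\le(1+\varepsilon)J^*$. In the sampling model, a polynomial-time algorithm finds $\hat\pi$ with*

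$$\mathbb EJ_\beta(\hat\pi)\le(1+\varepsilon)J^*+C_{\varepsilon,\beta}\frac{\log^2(nm)}m.$$

*Proof.* See Appendix A.1.

**Remark 1 (Scale).** NMI is normalized by entropies, which range from $1/n$ to $\log n$. The multiplicative guarantee lets us treat this whole range.

**Remark 2 (Rate and distortion).** The proof follows a sequence of predictors that learn more and more about a random point of an optimal cluster. An individual predictor may have the wrong rate or the wrong distortion. Along the sequence, however, both the average rate and the average distortion are essentially at most those of the optimum. Since $J_\beta$ is linear in these two factors, some predictor in the sequence is good enough.

## 5. Instantiation of Theorem 4.1

A *prototype* is a strictly positive probability vector $q$ on $\mathcal X$. Its distortion at $x$ is

$$d_q(x)=\mathbb E_\sigma\log\frac1{q(\sigma(x))}.$$

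If $\nu$ is uniform on $C$, then

$$\mathbb E_{x\sim\nu}d_q(x)=\mathbb E_\sigma H(\sigma\mid C)+\Delta(C,q),\qquad \Delta(C,q)=\mathbb E_\sigma\sum_{A\in\sigma}\nu(A)\log\frac{\nu(A)}{q(A)}\ge0. \tag{1}$$

Let $\gamma\le1/2$ be the reciprocal of an integer. It will be a small multiple of $\varepsilon$. Define the constants

$$L=1+1/\gamma,\quad R=\lceil\beta L/\gamma\rceil,\quad N=2(R+1)^L,\quad \eta=e^{-R},\quad K=21/\gamma^2.$$

Choose a positive rational $\alpha\le\gamma\eta/(4\beta)$ and an integer $s\ge\alpha^{-2}(\alpha\eta)^{-2-2/\alpha}$.

The algorithm uses rational estimates $D_q(x)$. For a tolerance $\tau\ge0$, we call them *valid* if

$$\beta d_q(x)\le D_q(x)\le(1+\gamma)\beta d_q(x)+\tau. \tag{2}$$

Appendix A.1 explains how to obtain them. Inside the algorithm, each number $\log(n/i)$ is rounded up to a rational by at most $\gamma/n$, and $\log1=0$ is kept exact.

### 5.1 Prototypes for Large Clusters

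Let $\mathcal H$ consist of $u$ and all vectors $(1-\alpha)\hat\nu+\alpha u$, where $\hat\nu$ is the empirical distribution of $s$ points, with repetition allowed.

A *guess* is a list of at most $1/\eta$ pairs $(q^{i},\rho_i)$ with $q^{i}\in\mathcal H$, $\rho_i\in\{1/n,\dots,1\}$ and $\sum_i\rho_i\le1$. Each pair has a bin, initially empty. The guess offers point $x$ the price

$$o(x)=\min_i\{\log(1/\rho_i)+D_{q^{i}}(x)\}.$$

For the empty list, $o(x)=\infty$.

### 5.2 Greedy Partition

Given a guess and a nonempty finite set $\mathcal Q$ of prototypes, start with $U=\mathcal X$ and repeat the following until $U$ is empty.

1. Among all $q\in\mathcal Q$ and integers $j\ge1$ for which $C=\{x\in U:D_q(x)\le j\}$ is nonempty, minimize $\theta=\log(n/|C|)+j+1$.
2. If some $x\in U$ has $o(x)\le\theta$, move it from $U$ to a bin attaining $o(x)$, and set $p(x)=o(x)$.
3. Otherwise remove $C$ from $U$, make it a cluster, and set $p(x)=\theta$ for all $x\in C$.

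These clusters and the nonempty bins form a partition. We call $p(x)$ the *price* of $x$.

### 5.3 Prototypes for Small Clusters

For a vector $v\ge0$ of total mass at most 1, define a prototype $[v]$ as follows. Give $x$ the mass $(\lfloor nv(x)\rfloor+1)/(2n)$, and add the remaining mass to a fixed point. Then $[v]\ge v/2$ and $[v]\ge u/2$.

Fix a guess. We run rounds $\ell=0,\dots,N$. Each round $\ell\ge1$ starts with a fresh draw $\sigma_\ell\sim\mathcal D$. Round $\ell$ builds a set $\mathcal Q_\ell$ and obtains estimates $D^\ell_q$ for its members. The greedy procedure then gives a partition $\pi_\ell$ with prices $p_\ell$.

The set $\mathcal Q_\ell$ consists of the outputs of all *programs* of length $\ell$. Such a program is a sequence of $\ell$ instructions. It starts with $q_0=u$ and outputs $q_\ell$. Its $i$-th instruction sets $q_i=[v]$ in one of three ways.

- **Seed at $x$:** $v$ is the point mass at $x$.
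- **Transfer from an index $k<i$:**
$$v(x)=q_k(x)\,\frac{q_{i-1}(\sigma_i(x))}{q_k(\sigma_i(x))}.$$
- **Refit:**
$$v(x)=\frac1{Kn}\exp\big((1-\gamma)p_{i-1}(x)-D^{i-1}_{q_{i-1}}(x)\big),$$
with each entry rounded down to a rational by a factor of at most 2.

The transfer vector has mass 1. The refit vector has mass at most 1 by Lemma A.1(c). There are at most $(n+N+1)^N$ programs in each round.

We try all guesses and return the partition with the smallest average price over all guesses and rounds.

**Remark.** A transfer from $q_0=u$ multiplies $q_{i-1}$ by the degree-normalized similarity matrix of $\sigma_i$, the matrix studied by Zhang et al. (2025). A general transfer uses the same matrix after the points have been reweighted by an earlier prototype.

## 6. Conclusion and Discussion

The NMI consensus problem admits a polynomial-time approximation scheme and, unless P = NP, no fully polynomial one. The scheme also learns a near-optimal consensus from polylogarithmically many random base clusterings.

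Several limitations remain. The exponent of the running time is doubly exponential in $\mathrm{poly}(1/\varepsilon)$, so the algorithm is not practical as stated, and we report no experiments. The objective chooses the number of clusters, whereas Strehl and Ghosh state their problem for a prescribed number, a constraint that our proof does not handle. Theorem 3.2 concerns new base clusterings of the same points, and we do not claim that its sample size is tight.

# Appendix

## A. Overview of the Appendix

Appendix A derives the upper bounds from three lemmas. Appendix B proves these lemmas and the hardness theorem. Appendix C gives pseudo code, and Appendix D discusses related work. Constants hidden by $O(\cdot)$ are absolute unless they carry a subscript.

### A.1 Proof of Theorem 4.1

Let $\pi^*$ minimize $J_\beta$. Call a cluster $C\in\pi^*$ *large* if $u(C)\ge\eta$, and *small* otherwise. Let $\mathcal X_{\rm l}$ and $\mathcal X_{\rm s}$ be the unions of the large and small clusters. Let $J^*_{\rm l}$ and $J^*_{\rm s}$ be their contributions to $J^*$.

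**Lemma A.1.** *The greedy procedure returns $\pi$ and $p$ such that:*

*(a) $J_\beta(\pi)\le\frac1n\sum_xp(x)$, if the estimates are valid;*

*(b) $p(x)\le o(x)$ for all $x$;*

*(c) $\frac1n\sum_x\exp((1-\gamma)p(x)-D_q(x))\le K$ for all $q\in\mathcal Q$.*

(See Appendix B.1.)

**Lemma A.2.** *There is a guess, depending only on $\pi^*$ and $\mathcal D$, for which all valid estimates give*

$$\frac1n\sum_{x\in\mathcal X_{\rm l}}o(x)\le J^*_{\rm l}+O(\gamma)J^*+\tau.$$

(See Appendix B.2.)

**Lemma A.3.** *Fix a guess. Suppose that all estimates are valid and that each $\sigma_\ell$ is independent of everything before round $\ell$. Then some deterministic index $\ell\le N$ satisfies*

$$\mathbb E\,\frac1n\sum_{x\in\mathcal X_{\rm s}}p_\ell(x)\le(1+O(\gamma))J^*_{\rm s}+2\tau.$$

(See Appendix B.3.)

For this guess and this round, Lemma A.1(b) gives

$$\mathbb E\,\frac1n\sum_xp_\ell(x)\le(1+O(\gamma))J^*+3\tau. \tag{3}$$

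By Lemma A.1(a), the objective of the returned partition is at most the smallest average price. There are $n^{O_{\gamma,\beta}(1)}$ guesses and programs, and each greedy run takes polynomial time. It remains to supply the estimates.

*Explicit model.* Each $q(\sigma(x))$ is a rational with polynomially bounded denominator. Thus $d_q(x)$ is a nonnegative combination of logarithms, each either zero or at least inverse polynomial. It can be computed to relative accuracy $\gamma$ in polynomial time, so (2) holds with $\tau=0$. We enumerate all $m^N$ sequences $(\sigma_1,\dots,\sigma_N)$. One of them does at least as well as the expectation in (3).

*Sampling model.* We may assume $m\ge2N+2$. Otherwise the bound is trivial for large $C_{\varepsilon,\beta}$, since $J_\beta\le(1+\beta)\log n$. Reserve $N$ draws for $\sigma_1,\dots,\sigma_N$. Split the rest into $N+2$ batches of size $b=\lfloor(m-N)/(N+2)\rfloor$, one for $\mathcal H$ and one for each round.

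Every prototype is determined before its batch is examined. It also satisfies $0\le\log(1/q(\sigma(x)))\le T$, where $T=\log(n/\alpha)$. Let $\hat d_q(x)$ be the batch mean of these logarithms. By Bernstein's inequality, with conditional probability at least $1-2e^{-z}$,

$$|\hat d_q(x)-d_q(x)|\le\sqrt{\frac{2d_q(x)Tz}b}+\frac{2Tz}{3b}\le\frac\gamma4d_q(x)+\frac{3Tz}{\gamma b}.$$

On this event, a sufficiently close rational upper approximation of

$$\frac{\beta}{1-\gamma/4}\Big(\hat d_q(x)+\frac{3Tz}{\gamma b}\Big)$$

is valid with $\tau=9\beta Tz/(\gamma b)$. Take $z$ to be a large constant multiple of $\log(nm)$. By a union bound, all estimates are valid except with probability $1/m$, and $\tau=O_{\gamma,\beta}(\log^2(nm)/m)$.

For the analysis, replace each invalid estimate by a valid one when it occurs. The modified process satisfies (3), and it agrees with the algorithm except with probability $1/m$. That event adds at most $(1+\beta)(\log n)/m$ to the expected objective. Taking $\gamma$ to be a small multiple of $\varepsilon$ completes the proof. ∎

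### A.2 Proof of Theorems 3.1 and 3.2

We have $\mathrm{AVI}(\pi)=J_2(\pi)-\mathbb EH(\sigma)$, and the trivial partition shows that $\min J_2\le2\,\mathbb EH(\sigma)$. Both VI statements follow from Theorem 4.1.

For NMI, fix a rational $0<\xi\le\min(\varepsilon,1)/5$. Let $\pi^*$ maximize ANMI and put $B=H(\pi^*)$. We may assume $\mathrm{ANMI}(\pi^*)\ge3\xi$, so that $1/n\le B\le\log n$. For each $\sigma$, compute a rational $y(\sigma)$ between $\sqrt{H(\sigma)}$ and $(1+\xi)\sqrt{H(\sigma)}$.

For $w>0$, let $E_w$ be the event $w\le y(\sigma)\le2w/\xi^2$. Define $\mathcal D_w$ as follows. Draw $\sigma\sim\mathcal D$, and on $E_w$ keep it with probability $w/y(\sigma)$. In all other cases replace it by the trivial partition. Under $\mathcal D_w$,

$$J_\beta(\pi)=H(\pi)-\beta wF(\pi)+J_\beta(\text{trivial}),\qquad F(\pi)=\mathbb E_{\mathcal D}\Big[\mathbf 1_{E_w}\frac{I(\pi;\sigma)}{y(\sigma)}\Big]. \tag{4}$$

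Moreover, $J_\beta(\text{trivial})\le2\beta w^2/\xi^2$.

Run the algorithm of Theorem 4.1 on $\mathcal D_w$, with accuracy $\xi^3/10$, for every power of two $w\in[\xi/(2\sqrt n),\sqrt{\log n}]$ and every integer $1\le\beta\le5/\xi^2$. We show that one of these runs is good.

Take $w$ with $\xi\sqrt B/2<w\le\xi\sqrt B$. Outside $E_w$, every nontrivial $\sigma$ satisfies

$$\frac{I(\pi^*;\sigma)}{y(\sigma)\sqrt B}\le\min\Big\{\frac{y(\sigma)}{\sqrt B},\frac{\sqrt B}{y(\sigma)}\Big\}\le\xi.$$

Hence $v=F(\pi^*)/\sqrt B$ satisfies $1\ge v\ge\mathrm{ANMI}(\pi^*)-2\xi\ge\xi$. Take $\beta=\lceil2\sqrt B/(wv)\rceil$. The number inside the ceiling lies in $[2/\xi,4/\xi^2]$, so

$$\beta\le\frac5{\xi^2},\qquad \frac{2\sqrt B}v\le\beta w\le(1+\xi)\frac{2\sqrt B}v,\qquad \min J_\beta\le\frac{10B}{\xi^2}.$$

Let $\pi$ be the output of this run, and put $g=J_\beta(\pi)-\min J_\beta\ge0$. Comparing with $\pi^*$ in (4) gives

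$$\beta wF(\pi)\ge H(\pi)+\beta wF(\pi^*)-B-g\ge H(\pi)+B-g.$$

If $g<B$, then $F(\pi)>0$, so $\pi$ is nontrivial. The AM–GM inequality yields

$$\mathrm{ANMI}(\pi)\ge\frac{F(\pi)}{\sqrt{H(\pi)}}\ge\frac{2\sqrt{B-g}}{\beta w}\ge v-\xi-\frac gB.$$

The resulting bound holds trivially if $g\ge B$.

In the explicit model, $g\le\xi B$. Evaluating every candidate to accuracy $\xi/2$ and returning the best proves Theorem 3.1.

In the sampling model, use the same half of the draws for all runs. Then $\mathbb Eg\le\xi B+O_\xi(\log^2(nm)/m)$. Since $v>0$, the event $E_w$ has positive probability, so $h\le4w^2/\xi^4\le4B/\xi^2$. Thus

$$\mathbb Eg/B\le\xi+O_\xi\big(\log^2(nm)/(mh)\big).$$

Select among the $O_\xi(\log n)$ candidates by their average NMI on the other half. By Hoeffding's inequality, this loses $O_\xi(\sqrt{(\log n)/m})\le\xi+O_\xi((\log n)/m)$ in expectation. As $h\le\log n$, Theorem 3.2 follows. ∎

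## B. Detailed Proof

### B.1 Proof of Lemma A.1

Part (b) is immediate from the procedure.

For (a), consider a cluster $C$ formed in step 3. By (1) and (2), $c(C)\le\theta-1$, so each of its points overpays by at least 1. A nonempty bin $B_i$ of mass $b_i$ satisfies

$$b_i\,c(B_i)\le\frac1n\sum_{x\in B_i}p(x)+b_i\log\frac{\rho_i}{b_i}\le\frac1n\sum_{x\in B_i}p(x)+\rho_i-b_i.$$

The total deficit of the bins is therefore at most $1-\sum_ib_i$. This is the mass of the points that overpay, which proves (a).

For (c), fix $q$ and let $X_j=\{x:j-1\le D_q(x)<j\}$ for $j\ge1$. List $X_j$ in reverse order of removal, breaking ties arbitrarily. Just before its $i$-th point $x$ is removed, at least $i$ points of $X_j$ are in $U$. Hence $p(x)\le\theta\le\log(n/i)+j+2$. It follows that

$$\frac1n\sum_{x\in X_j}e^{(1-\gamma)p(x)-D_q(x)}\le e^{3-\gamma j}\,n^{-\gamma}\sum_{i=1}^ni^{\gamma-1}\le\frac{e^{3-\gamma j}}\gamma.$$

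The sum over $j\ge1$ is at most $e^3/\gamma^2\le K$. ∎

### B.2 Proof of Lemma A.2

For each large cluster $C$, put $\rho=u(C)$ and let $\nu$ be uniform on $C$. We choose a prototype $q^C\in\mathcal H$ and include $(q^C,\rho)$ in the guess.

*Case $\rho>1-\eta$.* Take $q^C=u$. Then $\Delta(C,u)\le\log(1/\rho)$. All other clusters are small, so $J^*\ge(1-\rho)R$. Therefore

$$\rho\beta\Delta(C,u)\le\beta(1-\rho)\le\gamma J^*.$$

At most one cluster falls in this case.

*Case $\eta\le\rho\le1-\eta$.* Draw $s$ independent points from $\nu$ and set $q=(1-\alpha)\hat\nu+\alpha u$. With $M=1/(\alpha\eta)$, every nonempty set $A$ satisfies $\nu(A)/q(A)\le M$. Fix $\sigma$ and split the sum in (1).

If $u(A)<M^{-1/\alpha}$ and $\nu(A)>0$, then

$$\log\frac{\nu(A)}{q(A)}\le\log M\le\alpha\log\frac1{u(A)}\le\alpha\log\frac1{\rho\,\nu(A)}.$$

These clusters contribute at most $\alpha(H(\sigma\mid C)+\log(1/\rho))$.

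At most $M^{1/\alpha}$ clusters have $u(A)\ge M^{-1/\alpha}$. For these, write $\bar q=(1-\alpha)\nu+\alpha u$. Then

$$\nu(A)\log\frac{\nu(A)}{q(A)}\le\nu(A)\log\frac1{1-\alpha}+\frac{\nu(A)}{q(A)}|\bar q(A)-q(A)|\le2\alpha\nu(A)+M|\nu(A)-\hat\nu(A)|.$$

Their expected contribution is at most $2\alpha+M^{1+1/\alpha}/\sqrt s\le3\alpha$.

Averaging over $\sigma$ shows that some $q^C\in\mathcal H$ has $\Delta(C,q^C)\le\alpha c(C)+3\alpha$. Since $c(C)\ge\log(1/\rho)\ge\eta$, the choice of $\alpha$ gives $\beta\Delta(C,q^C)\le\gamma c(C)$.

The two cases give $\sum_Cu(C)\beta\Delta(C,q^C)\le2\gamma J^*$. By (1) and (2), the left side of the lemma is at most $(1+\gamma)(J^*_{\rm l}+2\gamma J^*)+\tau$, plus the rounding error of the logarithms. That error is zero if $\pi^*$ is trivial, and at most $\gamma/n\le\gamma J^*$ otherwise. ∎

### B.3 Proof of Lemma A.3

Assume that $\mathcal X_{\rm s}$ is nonempty. For the analysis, continue the rounds indefinitely. Let $\omega$ be their entire history, and let $\omega_\ell$ be the history through round $\ell$.

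Draw $X$ uniformly from $\mathcal X_{\rm s}$, independently of $\omega$, and put $W=\pi^*(X)$. Let $\sigma\sim\mathcal D$ be independent of everything else. Define

$$\kappa=\mathbb E\log\frac1{u(W)},\qquad \mu=H(\sigma(X)\mid\sigma,W),\qquad \delta=\frac\kappa R.$$

Then $J^*_{\rm s}=u(\mathcal X_{\rm s})(\kappa+\beta\mu)$. Since the clusters are small, $\kappa\ge R$ and $\delta\ge1$. It suffices to find $\ell\le N$ with

$$\mathbb Ep_\ell(X)\le(1+O(\gamma))(\kappa+\beta\mu)+2\tau. \tag{5}$$

**Step 1: states and potentials.** A *state* of length $\ell$ is a random program $S$ of length $\ell$ whose conditional law given $(X,\omega)$ depends only on $(X,\omega_\ell)$. Its output $q_S$ is determined by $S$ and $\omega_\ell$. A state $S'$ *extends* $S$ if its first $\ell$ instructions have the same conditional law as $S$. We then identify that prefix with $S$. States appear only in the analysis, since the algorithm enumerates all programs.

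Define

$$a(S)=\mathbb E\log\frac{q_S(X)}{u(X)},\qquad r(S)=I(X;S\mid\omega,W),$$

$$e(S)=\mathbb E\,d_{q_S}(X),\qquad \bar r(S)=I(\sigma(X);S\mid\sigma,\omega,W).$$

For $\lambda\in[0,1]$, put

$$\Phi_\lambda(S)=\lambda a(S)-r(S),\qquad \Psi_\lambda(S)=\lambda e(S)+\bar r(S).$$

Cross-entropy is at least entropy, so

$$\mathbb E\log\frac1{q_S(X)}\ge H(X\mid S,\omega,W)=\log n-\kappa-r(S).$$

Thus $a(S)\le\kappa+r(S)$, and

$$\Phi_\lambda(S)\le\kappa. \tag{6}$$

**Step 2: the transfer inequality.** Suppose that $S'$ extends $S$ by $t$ instructions. We construct a state $S''$ that extends $S$ by $t+1$ instructions and satisfies

$$\Phi_\lambda(S'')-\Phi_\lambda(S)\ge\Psi_\lambda(S)-\Psi_\lambda(S')-1. \tag{7}$$

Let $S$ and $S'$ have lengths $\ell$ and $\ell'$, and put $Y=\sigma_{\ell'+1}(X)$. The draw $\sigma_{\ell'+1}$ is independent of $(X,S',\omega_{\ell'})$. It can therefore play the role of $\sigma$ in $e$ and $\bar r$, for both $S$ and $S'$.

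Given $(X,S,\omega)$, draw a program $T$ from the conditional law of $S'$ given $(S,Y,\omega,W)$. This has three consequences:

- $T$ begins with $S$.
- $(T,Y,\omega,W)$ has the same law as $(S',Y,\omega,W)$.
- $T$ and $X$ are independent given $(S,Y,\omega,W)$.

Let $S''$ be $T$ followed by a transfer from index $\ell$. Its conditional law depends on $\omega$ only through $\omega_{\ell'+1}$, so it is a state extending $S$.

Since $Y$ is a function of $(X,\omega)$, the chain rule gives

$$r(S'')-r(S)=I(X;T\mid S,\omega,W)=I(Y;T\mid S,\omega,W)=\bar r(S')-\bar r(S).$$

The definition of a transfer and the bound $[v]\ge v/2$ give

$$a(S'')-a(S)\ge\mathbb E\log\frac{q_T(Y)}{q_S(Y)}-\log2=e(S)-e(S')-\log2.$$

Together these prove (7).

**Step 3: a chain of stable states.** Let $\lambda_j=j/L$ and $t_j=2(R+1)^{L-j}$. Start with the empty program $S_0$, for which $a=r=0$.

For $j=1,\dots,L$, begin at $S_{j-1}$. While some extension by at most $t_j$ instructions increases $\Phi_{\lambda_j}$ by more than $\delta$, move to that extension. Call the final state $S_j$. Write

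$$a_j=a(S_j),\quad e_j=e(S_j),\quad \phi_j=\Phi_{\lambda_j}(S_j),\quad \psi_j=\Psi_{\lambda_j}(S_j).$$

Stage $j$ starts at potential $\phi_{j-1}+a_{j-1}/L$. By induction this is nonnegative, because $\phi_j\ge0$ implies $a_j\ge0$ for $j\ge1$. By (6), each stage therefore ends after fewer than $R$ moves. So $S_j$ extends $S_{j-1}$ by at most $Rt_j$ instructions, and every $S_j$ has length at most $R\sum_{i=1}^Lt_i<N$.

Summing the inequalities $\phi_j\ge\phi_{j-1}+a_{j-1}/L$ and using (6) bounds the average rate:

$$\frac1L\sum_{j=1}^{L-1}a_j\le\kappa. \tag{8}$$

**Step 4: the average distortion.** For $1\le j<L$, apply (7) with $S=S_j$, $S'=S_{j+1}$ and $\lambda=\lambda_j$. The resulting extension has at most $Rt_{j+1}+1\le t_j$ instructions, so it gains at most $\delta$. Hence

$$\psi_j\le\Psi_{\lambda_j}(S_{j+1})+\delta+1\le\psi_{j+1}-\frac{e_{j+1}}L+2\delta.$$

For $j=L$, let $S'$ be $S_L$ followed by a seed at $X$. Then $e(S')\le\log2$ and $\bar r(S')=\mu$. Since $t_L=2$, the same argument gives $\psi_L\le\mu+3\delta$. Also $\psi_1\ge e_1/L$. Summing these inequalities yields

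$$\frac1L\sum_{j=1}^Le_j\le\mu+3L\delta. \tag{9}$$

We have $e_L\ge0$, $L/(L-1)=1+\gamma$ and $\beta L\delta\le\gamma\kappa$. By (8) and (9), some $j\in\{1,\dots,L-1\}$ satisfies

$$a_j+\beta e_j\le(1+\gamma)(\kappa+\beta\mu+3\gamma\kappa). \tag{10}$$

**Step 5: from prediction to prices.** Let $\ell$ be the length of this $S_j$, and append a refit instruction. This leaves $r$ unchanged. By (2), and allowing for the two roundings, the new value of $a$ is at least

$$(1-\gamma)\mathbb Ep_\ell(X)-(1+\gamma)\beta e_j-\tau-\log(4K).$$

By the stopping rule for $S_j$, the new value is at most $a_j+\delta/\lambda_j\le a_j+\gamma\kappa$. Therefore

$$(1-\gamma)\mathbb Ep_\ell(X)\le(1+\gamma)(a_j+\beta e_j)+\gamma\kappa+\log(4K)+\tau.$$

Finally, $\kappa\ge R\ge\gamma^{-2}$ implies $\log(4K)=O(\gamma\kappa)$. Substituting (10) proves (5). ∎

### B.4 Proof of Theorem 3.3

It is NP-complete to decide whether the vertices of a bipartite graph of maximum degree 3 can be partitioned into paths on three vertices (Monnot and Toulouse, 2007). We call the vertex set of such a path a *connected triple*.

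*Increasing the girth.* Replacing an edge $xy$ by a path $x,a,b,c,y$ preserves the answer. Suppose a solution exists before the replacement. If it does not need $xy$, add $\{a,b,c\}$. Otherwise, up to symmetry, it contains a path $x,y,z$, which we replace by $\{x,a,b\}$ and $\{c,y,z\}$.

Conversely, the triple containing $b$ is $\{a,b,c\}$ or, up to symmetry, $\{x,a,b\}$. The latter forces a triple $\{c,y,z\}$, so the replacement can be undone in both cases. Turning every edge into a path with 13 edges, we may assume that the girth exceeds 32.

*Variation of information.* Let the graph have $n$ vertices and $f$ edges. For each edge, take the base clustering that merges its endpoints and leaves all other vertices as singletons. Add $f-1$ trivial partitions, so that $m=2f-1\le3n$.

For the clustering $\sigma$ of an edge,

$$H(\sigma\mid\pi)=\frac1n\sum_{C\in\pi}|C|\log|C|-\frac{2\log2}n\,\mathbf 1[\text{the edge lies inside a cluster of }\pi].$$

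Let $f(C)$ count the edges inside $C$. Then

$$J_2(\pi)=\log n-\frac{4\log2}{mn}\sum_{C\in\pi}|C|\,\varphi(C),\qquad \varphi(C)=\frac{f(C)}{|C|}-\frac14\log_2|C|.$$

A connected triple has $\varphi=2/3-(\log_23)/4>0.27$. Every other set has $\varphi\le1/4$, by the following cases.

- A disconnected triple has $\varphi<0$.
- A set of size $k<32$ induces a forest, so $\varphi\le1-1/k-(\log_2k)/4$. This is at most $1/4$ for $k\ne3$.
- A set of size at least 32 has $\varphi\le3/2-5/4$.

Let $V^*=\min\mathrm{AVI}=\min J_2-\mathbb EH(\sigma)$. On yes-instances, $V^*$ equals a value determined by $n$ and $f$. On no-instances, it exceeds that value by at least $1/(20mn)\ge1/(60n^2)$. This proves the VI statement.

*Normalized mutual information.* Add two blocks of $n^5$ new points, and make each block a cluster of every base clustering. Let $n'=n+2n^5$ and $\rho=n/n'$. Every base clustering now has entropy $\log2+O(\rho\log n)$.

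Conditioning on whether a point is original cannot increase conditional entropy. Hence every partition of the enlarged set has $\mathrm{AVI}\ge\rho V^*$. Equality holds for an optimal partition of the original points together with the two blocks. That partition also has entropy $\log2+O(\rho\log n)$.

For nontrivial partitions we have the identity

$$\mathrm{VI}(\pi,\sigma)=2\sqrt{H(\pi)H(\sigma)}\,\big(1-\mathrm{NMI}(\pi,\sigma)\big)+\big(\sqrt{H(\pi)}-\sqrt{H(\sigma)}\big)^2. \tag{11}$$

Apply it to the partition just described. Since $V^*\le\log n$,

$$1-\max\mathrm{ANMI}\le\frac{\rho V^*}{2\log2}+O(\rho^2\log^2n).$$

A maximizer $\pi$ therefore has NMI at least $1-O(\rho\log n)$ with some base clustering. NMI is at most the square root of the ratio of the smaller entropy to the larger one, so $H(\pi)=\log2+O(\rho\log n)$. Applying (11) to $\pi$ gives the matching lower bound. Thus

$$1-\max\mathrm{ANMI}=\frac{\rho V^*}{2\log2}+O(\rho^2\log^2n).$$

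As $\rho=\Theta(n^{-4})$, the yes- and no-instances are separated by $\Omega(n^{-6})$. For large $n$, this exceeds $2(n')^{-3}$. ∎

## C. Pseudo Code for Section 5

**Input:** base clusterings, $\beta$ and $\varepsilon$.

1. Estimate the distortions of all prototypes in $\mathcal H$.
2. For $\ell=0,\dots,N$, draw $\sigma_\ell$ if $\ell\ge1$. Then, for every guess:
   - evaluate all programs of length $\ell$ to obtain $\mathcal Q_\ell$;
   - estimate the distortions of these prototypes;
   - run the greedy procedure and record $(\pi_\ell,p_\ell)$.
3. Return the recorded partition with the smallest average price.

In the explicit model, repeat step 2 for every sequence $(\sigma_1,\dots,\sigma_N)$.

## D. Related Work

The model of independent base clusterings and the excess risk question follow Zhang et al. (2025). For pairwise disagreements, Bonizzoni et al. (2009) give an approximation scheme when the number of output clusters is fixed.

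The objective $J_\beta$ belongs to the information bottleneck family (Tishby et al., 1999; Strouse and Schwab, 2017). For randomized encoders, Hirche and Winter (2020) bound the alphabet size needed for an approximation in terms of the accuracy and the size of the target alphabet. Bruno and Vaccaro (2026) prove that inverse-polynomial accuracy is NP-hard in that setting. Our results concern hard partitions, and the target alphabet is unbounded.

Several ingredients of the proof come from earlier work.

- Guessing a few points of each large cluster is standard in clustering schemes, including those for Kullback–Leibler divergence (Ackermann et al., 2010).
- The greedy charging argument adapts the analysis of minimum-entropy set cover (Halperin and Karp, 2005; Cardinal et al., 2008).
- A transfer is one step of iterative proportional fitting (Deming and Stephan, 1940). A refit is an update of Blahut–Arimoto type (Blahut, 1972).
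- Propagating from a bounded number of seeds is inspired by the densest subgraph algorithm of Bhaskara et al. (2010).
- The resampling in Step 2 of Appendix B.3 is the copy construction of Zhang and Yeung (1998).
- Bounded entropy potentials appear in the rounding of semidefinite hierarchies (Barak et al., 2011, 2014). Using the log-loss of efficient predictors in place of entropy follows the viewpoint of Vadhan and Zheng (2012).

The step that joins these ingredients is the chain of stable states in Appendix B.3, which controls rate and distortion together through (8) and (9).
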